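# OPTIMAL CONTROL BELOW A STRICT SUPERSOLUTION: SEPARATION OF ACTIVE SETS, STRICT QUALIFICATION AND NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear optimal control problems with a positive quadratic control cost, a constant lower bound on the control, and an upper bound on the state at every point of the set where the control acts. The state bound is assumed to be a strict supersolution for the lowest control. We prove that, at every stationary point, the two constraints are then active on sets at positive distance from each other. Consequently the Lagrange multiplier is unique, and the strict qualification condition holds for $L^\infty$ controls and the associated state space. At a solution with quadratic growth, controls and adjoint states are upper Lipschitz stable in $L^2$, and a localized SQP method converges locally with order greater than one, quadratically in dimension at most four. Nothing is assumed about the contact set. The theory covers distributed control of elliptic and parabolic equations, and an elliptic boundary control problem. Examples show that strictness of the supersolution cannot be dropped, and that an additional upper control bound can destroy Lipschitz stability.

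**AMS Subject Classification:** Primary 49K40, Secondary 49K20, 49M15, 35B50, 90C31.

**Keywords.** Optimal control, pointwise state constraints, strict qualification, maximum principle, Lipschitz stability, quadratic growth, sequential quadratic programming.

## 1. Introduction

The subject of this paper is the interaction between pointwise control and state constraints. The model problem, with $N>0$ and $\alpha\in\mathbb R$, is

$$
(1.1)\qquad
\begin{gathered}
\operatorname{Min}\ \frac12\int_\Omega (y-y_d)^2+\frac N2\int_\Omega u^2;\qquad u\ge\alpha,\quad y\le b\ \text{ in }\Omega,\\
-\Delta y+\phi(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .
\end{gathered}
$$

Bonnans and Zidani [5] built a second order and sensitivity theory for the case when $\alpha=0$ and the state is constrained at finitely many points. It rests on a strict qualification condition, which they verify by unique continuation. They regarded a constraint at every point as out of reach, expecting this condition to fail.

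There are indeed two obstructions. The first comes from posing the constraint in $C(\bar\Omega)$, and is removed by working in the range of the state equation (Remark 2.6). The second is substantial: the control might sit on its bound exactly where it is needed to move the state off the obstacle. We show that this never happens, provided that $b>0$ on $\Gamma$ and

$$
(1.2)\qquad -\Delta b+\phi(x,b)\ge\alpha+\delta\quad\text{for some }\delta>0 .
$$

This condition involves the data only. For constant $b$ it reads $\phi(x,b)\ge\alpha+\delta$. Under (1.2), every stationary control stays above $\alpha+\delta/2$ in a full neighborhood of the contact set, however irregular that set is. Uniqueness of the multiplier and strict qualification follow. Assuming in addition quadratic growth, we obtain upper Lipschitz stability and local convergence of the sequential quadratic programming (SQP) method. Convergence is quadratic for (1.1) in dimension $n\le7$, and for its parabolic version in dimension $n\le5$.

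Earlier stability results avoid the interaction of the constraints or exclude it by assumption. Griesse [13] proved Lipschitz stability for elliptic problems with state constraints alone. For control constraints combined with mixed constraints, Lipschitz stability and quadratic convergence of SQP were obtained in [1, 14], assuming separated active sets and a coercive Hessian. For SQP with control constraints alone, see [7, 19]. Casas and Tröltzsch [9] gave a sufficient condition, depending on the active sets of the solution, for uniqueness of the multiplier. To our knowledge, neither Lipschitz stability under perturbations of the state equation nor quadratic convergence of SQP was known for (1.1), or for its parabolic version, without a hypothesis on the active sets.

The maximum principle has been used at contact points before. Caffarelli and Friedman [6] obtained in this way a sign condition on the Laplacian in the biharmonic obstacle problem, and Casas, Mateos and Vexler [8] obtained bounded adjoint states for elliptic problems. Parabolic regularity results are in [11]. Step a of Theorem 2.4 adapts this idea. It gives information on the contact set only, and the adjoint state is not known to be continuous there. Our main new tool is a family of continuous majorants of the adjoint state (Lemma 2.3), which carries the information to a neighborhood and is stable under perturbations. We use the classical framework of resolvents in duality [2]. The route from strict qualification to stability and to Newton's method follows the pattern of [17, 4, 3].

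Section 2 proves separation and qualification for an abstract equation obeying a maximum principle. Section 3 deals with perturbations and with the SQP method. Section 4 verifies the hypotheses for three classes of equations, and then discusses two-sided control bounds and counterexamples.

**Notations.** We write $\|\cdot\|_s$ for the norm of $L^s$, $s'$ for the conjugate exponent, $(\cdot,\cdot)$ for the integral of a product, and $\langle\mu,z\rangle=\int z\,d\mu$. Integrable functions are identified with measures. We abbreviate $\phi(\cdot,y(\cdot))$ to $\phi(y)$, and set $t^\pm=\max(\pm t,0)$.

## 2. Abstract separation and qualification results

Let $E$ be a compact metric space, equipped with a finite Borel measure whose support is $E$. Let $A$ be a closed, densely defined operator in $L^2(E)$, such that $R_\lambda:=(\lambda+A)^{-1}$ exists and is bounded for all $\lambda\ge0$. We assume the following.

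- **(A1)** The $R_\lambda$ preserve nonnegativity, $\lambda R_\lambda1\le1$, and $\lambda R_\lambda^*1\le1$.
- **(A2)** $R_0$ is compact in $L^2$, and for some $r\in[2,\infty)$ both $R_0$ and $R_0^*$ are compact from $L^r$ into $C(E)$.
- **(A3)** Set $E_0:=\{R_01>0\}$ and $E_0^*:=\{R_0^*1>0\}$. For $f\in C(E)$, as $\lambda\to\infty$, we have $\lambda R_\lambda f\to f$ pointwise on $E_0$, and $\lambda R_\lambda^*f\to f$ pointwise on $E_0^*$.

These hypotheses are symmetric in $A$ and $A^*$, and so are the following consequences. The operators $\lambda R_\lambda$ are contractions of each $L^s$, and converge strongly to the identity if $s<\infty$. By the resolvent identity, $R_\lambda$ decreases with $\lambda$, and $R_\lambda=R_0(I-\lambda R_\lambda)$. Hence, for $h\in L^r$, the function $R_\lambda h$ is continuous, vanishes outside $E_0$, and tends uniformly to $0$. Also $R_\lambda1>0$ on $E_0$. By duality and interpolation,

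$$
(2.1)\qquad R_0,R_0^*:L^s\to L^t\ \text{ are bounded when } 1/t\ge 1/s-1/r .
$$

For $s\ge2$ let $D_s:=R_0L^s$, with norm $\|Az\|_s$. For a measure $\nu$, we define $R_\lambda^*\nu\in L^{r'}$ by duality. For $w\in L^{r'}$, the inequality $(\lambda+A^*)w\ge\nu$ means that

$$
(w,(\lambda+A)z)\ge\langle\nu,z\rangle\quad\text{for all } z\in D_r,\ z\ge0 .
$$

Equations, and inequalities involving $A$, are understood in the same way. The next lemma is standard in potential theory. It also holds with $A$ in place of $A^*$.

**LEMMA 2.1.** (i) *We have $(\lambda+A^*)w\ge\nu$ iff $w\ge R^*_{\lambda+\kappa}(\kappa w+\nu)$ for all $\kappa\ge0$.*

(ii) *If $w_1$ and $w_2$ satisfy this inequality, so does $\min(w_1,w_2)$.*

(iii) *If $0\le a\in L^\infty$, $f\in L^1$ and $(A^*+a)w\ge f$, then $w\ge-R_0^*f^-$.*

*Proof.* (i) For necessity, test with $z=R_{\lambda+\kappa}h$, $h\ge0$. For sufficiency, subtract $R_\lambda^*\nu$ from $w$ to reduce to $\nu=0$. If $0\le z\in D_r$, then

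$$
(w,\kappa R_{\lambda+\kappa}(\lambda+A)z)=\kappa(w-\kappa R^*_{\lambda+\kappa}w,z)\ge0,
$$

and we let $\kappa\to\infty$. Point (ii) follows from (i).

(iii) Let $c\ge\|a\|_\infty$. By (i), $w\ge R_c^*((c-a)w+f)$, whence $(I-cR_c^*)w^-\le R_c^*f^-$. Applying the positive operator $I+cR_0^*$ gives $w^-\le R_0^*f^-$. □

By (iii) and the Fredholm alternative, $A+a:D_s\to L^s$ is an isomorphism for $s\in\{2,r,\infty\}$, and

$$
(2.2)\qquad R_ch\le(A+a)^{-1}h\le R_0h\qquad\text{if } h\ge0,\ 0\le a\le c .
$$

Our last hypothesis on $A$ says that the state on a compact set can be produced by a control acting nearby. For differential operators it follows from a cut-off. It is not used before Theorem 2.5.

- **(A4)** Let $0\le a\in L^\infty$, let $K'\subset E_0$ be compact, and let $W\supset K'$ be open. There is a linear map $T$ on $L^\infty$, bounded for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$, such that $Th=0$ outside $W$ and $(A+a)^{-1}(h-Th)=0$ on $K'$.

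We consider the following problem in $(u,y)\in L^r\times D_r$:

$$
(P)\qquad \operatorname{Min}\ J(u,y):=\int_E\Big(\ell(y)+\frac N2u^2\Big);\qquad Ay+\phi(y)=u,\quad u\ge\alpha,\quad y\le b .
$$

Here $N>0$ and $\alpha\in\mathbb R$. The functions $\ell(x,y)$ and $\phi(x,y)$ are measurable in $x$ and $C^2$ in $y$, with

$$
\ell(\cdot,0)\in L^1,\qquad \ell_y(\cdot,0)\in L^r,\qquad \phi(\cdot,0)\in L^\infty,\qquad \phi_y\ge0 .
$$

For $y$ in bounded sets, $\phi_y$, $\phi_{yy}$ and $\ell_{yy}$ are bounded and Lipschitz in $y$, uniformly in $x$. The abstract form of (1.2) is

$$
(H)\qquad b\in C(E),\quad b>0\ \text{ on } E\setminus E_0,\quad Ab+\phi(b)\ge\alpha+\delta\ \text{ for some }\delta>0 .
$$

All these hypotheses are in force in Sections 2 and 3. Since $A1\ge0$ by (A1), a constant $b>0$ satisfies (H) whenever $\phi(b)\ge\alpha+\delta$.

Truncation of $\phi$, Schauder's theorem and Lemma 2.1(iii) give a unique state $y_u$ for each $u\in L^r$, and

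$$
(2.3)\qquad y_u-y_{u'}\le R_0(u-u')^+ .
$$

The map $u\mapsto y_u\in C(E)$ is $C^1$ by the implicit function theorem. By (A2), it takes weakly convergent sequences to uniformly convergent ones. The contact set $K(y):=\{y=b\}$ is a compact subset of $E_0$.

For later use we write the optimality system with general data $f,v\in L^\infty$, $0\le a\in L^\infty$ and $F\in L^r$:

$$
(2.4)\qquad
\begin{cases}
Ay+\phi(y)=u+f,\qquad y\le b,\\
(A^*+a)p=F+\mu,\qquad \mu\ge0,\quad \operatorname{supp}\mu\subset K(y),\\
u=\max\big(\alpha,(v-p)/N\big).
\end{cases}
$$

We call $u\in L^r$ *stationary*, with multiplier $(p,\mu)$, if (2.4) holds with $f=v=0$, $a=\phi_y(y)$ and $F=\ell_y(y)$.

Let $c>0$ be any upper bound of $\phi_y(x,s)$ for $|s|\le\|y\|_\infty+\|b\|_\infty$. By (H) and the first line of (2.4), the gap $g:=b-y\ge0$ satisfies

$$
(2.5)\qquad (\lambda+A)g\ge d:=\alpha+\delta-f-u\qquad\text{for all }\lambda\ge c .
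$$

**LEMMA 2.2.** *Every feasible point of $(P)$ satisfies*

$$
(2.6)\qquad R_c(u-\alpha)>0\quad\text{on } K(y).
$$

*Every local solution in $L^r$ is stationary.*

*Proof.* By (2.5), $g\ge\delta R_c1-R_c(u-\alpha)$, which gives (2.6). The linearized state in the direction $\alpha-u$ satisfies $z\le-R_c(u-\alpha)\le0$, by (2.2). Hence $y+z<b$ on $E$. This is the linearized Slater condition, and the multiplier rule of [20] gives (2.4). □

We now construct the majorants of $p$. For $\theta\in\mathbb R$, set $\theta_\lambda:=\theta$ if $\theta\ge0$, and $\theta_\lambda:=\theta\lambda R_\lambda^*1$ otherwise. In both cases $\theta_\lambda$ is continuous, $\theta_\lambda\ge\theta$, and $(\lambda+A^*)\theta_\lambda\ge\lambda\theta$.

**LEMMA 2.3.** *Let (2.4) hold, and let $\theta\in\mathbb R$ be such that $d>0$ a.e. on $\{p>\theta\}$. Then, for all $\lambda\ge c$,*

$$
(2.7)\qquad p\le s_\lambda:=\theta_\lambda+R_\lambda^*\big((F-ap)^++\lambda(p-\theta)^+\big)\quad\text{a.e.}
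$$

*Moreover $\|p\|_\infty\le C(1+\|p\|_1)$, where $C$ depends only on $A$ and on bounds for $c$, $|\theta|$, $\|a\|_\infty$ and $\|F\|_r$. In particular $s_\lambda$ is continuous.*

*Proof.* Set $G:=F-ap$. We have

$$
(\lambda+A^*)p=G+\lambda p+\mu,\qquad (\lambda+A^*)s_\lambda\ge G+\lambda p .
$$

By Lemma 2.1(ii), $(\lambda+A^*)\min(p,s_\lambda)\ge G+\lambda p$. Thus $w:=(p-s_\lambda)^+$ satisfies $(\lambda+A^*)w\le\mu$.

We test this inequality with $g_\kappa:=\kappa R_{\lambda+\kappa}g\ge0$. By (2.5) and Lemma 2.1(i),

$$
(\lambda+A)g_\kappa=\kappa(g-g_\kappa)\ge\kappa R_{\lambda+\kappa}d .
$$

Since $w\ge0$, it follows that $(w,\kappa R_{\lambda+\kappa}d)\le\langle\mu,g_\kappa\rangle$. As $\kappa\to\infty$, the $g_\kappa$ stay bounded and tend to $0$ on $K(y)$, by (A3). Therefore $(w,d)\le0$. Where $w>0$ we have $p>s_\lambda\ge\theta$, and so $d>0$. Hence $w=0$, which is (2.7).

By Lemma 2.1(iii), $p\ge-R_0^*F^-$. Together with (2.7) for $\lambda=c$, this gives $|p|\le C+CR_0^*|p|$. Finitely many applications of (2.1) yield the $L^\infty$ bound. □

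**THEOREM 2.4.** *Assume (A1)–(A3) and (H). Let $u$ be a stationary point of $(P)$, with state $y$ and multiplier $(p,\mu)$. Then $u$ and $p$ are bounded, and for every $\delta'<\delta$ there is an open set $W\supset K(y)$ such that*

$$
u\ge\alpha+\delta'\quad\text{a.e. on } W .
$$

*Proof.* Set $\theta_0:=-N(\alpha+\delta)$ and take any $\theta\ge\theta_0$. Here

$$
d=\min\big(\delta,(p-\theta_0)/N\big),
$$

so Lemma 2.3 applies. Thus $p$ and $u$ are bounded, and $G=F-ap\in L^r$. We shall prove that

$$
(2.8)\qquad \lim_{\lambda\to\infty}s_\lambda(x)=\theta\qquad\text{for all } x\in K(y).
$$

Fix such an $x$, and set $p_\kappa:=R_\kappa^*(G+\kappa p)$. These functions are continuous, and equal $p-R_\kappa^*\mu$ a.e. Hence they increase with $\kappa$, and $p_\kappa\le p$ a.e.

Step a. We claim that $p_\kappa(x)\le\theta_0$. Otherwise $p-\theta_0$, and therefore $d$, exceeds a positive constant a.e. near $x$. As $d$ is bounded, there is $d_0\in C(E)$ with $d_0\le d$ and $d_0(x)>0$. Since $x\in E_0$, (2.5) and (A3) give the contradiction

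$$
0=\lambda g(x)\ge\lambda R_\lambda d_0(x)\to d_0(x)>0 .
$$

Thus $\pi:=\lim_\kappa p_\kappa(x)$ exists, and $\pi\le\theta_0\le\theta$.

Step b. Suppose that $x\in E_0^*$. Then $\theta_\lambda(x)\to\theta$, $R_\lambda^*G^+(x)\to0$, and

$$
\lambda R_\lambda^*p(x)=p_\lambda(x)-R_\lambda^*G(x)\to\pi .
$$

From $(p-\theta)^+\le(p-p_\kappa)+(p_\kappa-\theta)^+$, Step a and (A3), we get

$$
\limsup_{\lambda\to\infty}\ \lambda R_\lambda^*(p-\theta)^+(x)\le\pi-p_\kappa(x).
$$

Letting $\kappa\to\infty$ proves (2.8). Suppose now that $x\notin E_0^*$. Then $\pi=0$, so that $\theta\ge0$ and $s_\lambda(x)=\theta$ for all $\lambda$.

Step c. Take $\theta=\theta_0$. By (2.8) and compactness, finitely many of the open sets $\{s_\lambda<-N(\alpha+\delta')\}$, $\lambda\ge c$, cover $K(y)$. On their union, (2.7) gives $u\ge-p/N\ge\alpha+\delta'$. □

To state the strict qualification condition of [17] and [5, (2.6)], take

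$$
X=L^\infty,\qquad Y=D_\infty,\qquad K_X=\{u\in X;\ u\ge\alpha\},\qquad K_Y=\{y\in Y;\ y\le b\}.
$$

The multiplier of the control constraint is $q:=-(Nu+p)$.

**THEOREM 2.5.** *Assume (A1)–(A4) and (H). At every stationary point of $(P)$ the multiplier is unique and, with $a=\phi_y(y)$,*

$$
(2.9)\qquad 0\in\operatorname{int}_Y\Big\{(A+a)^{-1}\big((K_X-u)\cap q^\perp\big)-(K_Y-y)\cap\mu^\perp\Big\}.
$$

*Proof.* Take $W$ from Theorem 2.4 with $\delta'=\delta/2$, a compact neighborhood $K'\subset W\cap E_0$ of $K(y)$, and $T$ from (A4).

Let $(p_i,\mu_i)$, $i=1,2$, be multipliers. Both $p_i$ equal $-Nu$ on $W$. For $h\in L^\infty$,

$$
(p_1-p_2,h)=(p_1-p_2,h-Th)=\langle\mu_1-\mu_2,(A+a)^{-1}(h-Th)\rangle=0 .
$$

So $p_1=p_2$. Then $\mu_1-\mu_2$ annihilates $\lambda R_\lambda f$ for all $f\in C(E)$, and vanishes by (A3).

Given $\zeta\in Y$, set $h:=T(A+a)\zeta$ and $z:=(A+a)^{-1}h-\zeta$. Then $h$ vanishes outside $W$, and $z$ vanishes on $K'$. Hence $h\perp q$ and $z\perp\mu$. If $\|\zeta\|_Y$ is small, then $u+h\ge\alpha$. Also $y+z\le b$, because $b-y$ has a positive lower bound outside $K'$. This proves (2.9). □

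**Remark 2.6.** The choice of $Y$ matters. With $Y=C(E)$, condition (2.9), or its semilinearized form in [5], would force the compact map $h\mapsto(A+a)^{-1}h|_{\operatorname{supp}\mu}$ to be onto $C(\operatorname{supp}\mu)$. This is impossible when the support is infinite, so in that space the expectation of [5] is correct. The next section shows that the form of qualification obtained above suffices for stability.

## 3. Abstract stability analysis and Newton's method

Fix a stationary point $\bar w=(\bar u,\bar y)$ with multiplier $(\bar p,\bar\mu)$. Set $K:=K(\bar y)$, $\bar a:=\phi_y(\bar y)$, $\bar F:=\ell_y(\bar y)$, and $\|e\|_*:=\|R_0^*e\|_2$. Perturbed controls will only be known to be close to $\bar u$ in $L^r$. Nevertheless, separation persists on a fixed neighborhood.

**THEOREM 3.1.** *There exist $\tau,C_0,C>0$, an open set $W$, and a compact neighborhood $K'\subset W\cap E_0$ of $K$, with the following properties.*

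(i) *Every solution of (2.4) such that*

$$
\Theta:=\|u-\bar u\|_r+\|f\|_\infty+\|v\|_\infty+\|a-\bar a\|_\infty+\|F-\bar F\|_r\le\tau
$$

*satisfies $K(y)\subset K'$, $u\ge\alpha+\delta/2$ a.e. on $W$, and $\|u\|_\infty+\|Ay\|_\infty+\|p\|_\infty\le C_0$.*

(ii) *Any two such solutions, with possibly different data, satisfy*

$$
(3.1)\qquad \|p_1-p_2\|_2\le C\big(\|u_1-u_2\|_2+\|v_1-v_2\|_2+\|F_1-F_2-(a_1-a_2)p_2\|_*\big).
$$

*Proof.* (i) Choose $c\ge\|\bar a\|_\infty+1$ such that (2.5) holds for all states within uniform distance $1$ of $\bar y$. Set $\theta:=-N(\alpha+3\delta/4)$, and let $\bar s_\lambda$ be the majorants (2.7) of $\bar p$. By (2.8), finitely many sets $\{\bar s_{\lambda_j}<\theta+N\delta/8\}$, $\lambda_j\ge c$, cover $K$. Let $W$ be their union, and choose $K'$. It suffices to show that, along any sequence of solutions with $\Theta_k\to0$, the three norms are eventually bounded and the other two conclusions eventually hold.

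By (2.3), $y_k\to\bar y$ uniformly, so $K(y_k)$ eventually lies in any given neighborhood of $K$. Since $p_k\ge-R_0^*F_k^-$, the $u_k$, and hence the $Ay_k$, are bounded in $L^\infty$. By (2.2) and (2.6), the functions $z_k:=(A+a_k)^{-1}(u_k-\alpha)$ eventually exceed a fixed positive constant on $K(y_k)$. Also

$$
\langle\mu_k,z_k\rangle=(p_k,u_k-\alpha)-(F_k,z_k)=(v_k-Nu_k,u_k-\alpha)-(F_k,z_k)
$$

is bounded. Thus the masses of the $\mu_k$ are bounded, and $p_k$ is bounded in $L^{r'}$.

By (A2), the sequence $p_k=R_0^*(F_k+\mu_k-a_kp_k)$ is relatively compact in $L^{r'}$. Every strong–weak$^*$ limit point of $(p_k,\mu_k)$ is a multiplier for $\bar u$. Theorem 2.5 gives $p_k\to\bar p$ in $L^{r'}$.

On $\{p_k>\theta\}$ we have $d_k\ge\delta/4-\|f_k\|_\infty-\|v_k\|_\infty/N$, which is eventually positive. By Lemma 2.3, the $p_k$ are bounded in $L^\infty$, so they converge in $L^r$. For each $j$, their majorants $s_{\lambda_j}$ therefore converge uniformly to $\bar s_{\lambda_j}$. Eventually $p_k\le\theta+N\delta/6$ on $W$, and then $u_k\ge\alpha+7\delta/12-\|v_k\|_\infty/N$ on $W$. This proves (i).

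(ii) Let $T$ be given by (A4) for $\bar a$, $K'$, $W$. For $h\in L^\infty$, the function $z:=(A+\bar a)^{-1}(h-Th)$ vanishes on the supports of both measures, and $\|Az\|_2\le C\|h\|_2$. With $p:=p_1-p_2$,

$$
(p,h)=(p,Th)+\big(F_1-F_2-(a_1-a_2)p_2,z\big)-\big((a_1-\bar a)p,z\big).
$$

On $W$ we have $p=v_1-v_2-N(u_1-u_2)$. The last term is at most $C\tau\|p\|_2\|h\|_2$, and is absorbed after reducing $\tau$. □

From now on $W$, $K'$ and $T$ are those of this proof.

**DEFINITION 3.2.** *Quadratic growth holds at $\bar u$ if there is $\gamma>0$ such that $J(u,y_u)\ge J(\bar w)+\gamma\|u-\bar u\|_2^2$ for all feasible $u$ in an $L^r$ neighborhood of $\bar u$.*

Set $H(x,y):=\ell(x,y)-\bar p(x)\phi(x,y)$. The Lagrangian

$$
\mathcal L(u,y):=\int_E\Big(H(y)+\frac N2u^2+\bar p\,(u-Ay)\Big)
$$

equals $J$ on feasible pairs. For $\xi=(h,z)$, set $|\xi|:=\|h\|_2+\|Az\|_2$ and

$$
\sigma(\xi):=(N\bar u+\bar p,h)-\langle\bar\mu,z\rangle,\qquad Q(\xi):=\int_E\big(Nh^2+H_{yy}(\bar y)z^2\big).
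$$

We have $\sigma(\xi)\ge0$ whenever $\bar w+\xi$ satisfies the two inequality constraints. Since $\bar p$ is bounded, for $\|z\|_\infty\le1$,

$$
(3.2)\qquad \mathcal L(\bar w+\xi)-\mathcal L(\bar w)=\sigma(\xi)+\tfrac12Q(\xi)+O(\|z\|_\infty\|z\|_2^2).
$$

By the adjoint equation, $\sigma$ extends continuously to $L^2\times D_2$. Call $\xi$ *critical* if $(A+\bar a)z=h$, $\sigma(\xi)=0$, and $\xi$ belongs to the closure in $L^2\times D_2$ of the cone generated by $\{u\ge\alpha\}\times\{y\le b\}-\bar w$. The Legendre form argument of [5, Theorem 2.10] gives a sufficient condition for growth.

**LEMMA 3.3.** *If $Q(\xi)>0$ for every critical $\xi\ne0$, then quadratic growth holds.*

*Proof.* Otherwise there are feasible points $\bar w+t_k\xi_k$, with $t_k>0$, $\|h_k\|_2=1$, $t_kh_k\to0$ in $L^r$, and cost at most $J(\bar w)+o(t_k^2)$. By (2.3), $|\xi_k|$ is bounded. By (3.2), $\sigma(\xi_k)/t_k+\frac12Q(\xi_k)\le o(1)$. Any weak limit point $\xi$ is therefore critical with $Q(\xi)\le0$, so $\xi=0$. By compactness $z_k\to0$ in $L^2$, whence $Q(\xi_k)\to N$, a contradiction. □

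The next lemma restores the state equation at no first order cost.

**LEMMA 3.4.** *There are $\kappa_0,C_1>0$ with the following property. Let $\psi$ satisfy the regularity assumptions made on $\phi$, and let $(u,y)\in L^r\times D_r$ have residual $f:=Ay+\psi(y)-u\in L^\infty$. Assume that $|\psi_y(x,s)-\bar a(x)|\le\kappa_0$ whenever $|s-y(x)|\le C_1\|f\|_\infty$. Then there is $\xi'=(h',z')$ such that*

$$
A(y+z')+\psi(y+z')=u+h',\qquad h'=0\ \text{ outside } W,\qquad z'=0\ \text{ on } K',
$$

*and $\|h'\|_s+\|z'\|_s+\|Az'\|_s\le C_1\|f\|_s$ for $s=2,\infty$. In particular $\sigma(\xi')=0$.*

*Proof.* We seek $k\in L^\infty$, and set $h'=-Tk$ and $z'=(A+\bar a)^{-1}(k-Tk)$. The equation becomes

$$
k=-f-\big(\psi(y+z')-\psi(y)-\bar az'\big).
$$

Let $C'$ bound the map $k\mapsto z'$ in both norms. Take $\kappa_0=1/(2C')$ and $C_1\ge2C'$. The right side is then a contraction of the ball $\|k\|_\infty\le2\|f\|_\infty$. Its fixed point also satisfies $\|k\|_2\le2\|f\|_2$, and the estimates follow for $C_1$ large enough. □

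We now perturb all the data. Let $(\tilde P)$ be obtained from $(P)$ by replacing $\ell,\phi$ with $\tilde\ell,\tilde\phi$, and adding $-(v,u)$ to the cost. The new functions satisfy the same regularity and monotonicity assumptions. Fix $M$, and assume that for $|y-\bar y(x)|\le1$ the functions $\tilde\phi_y$, $\tilde\phi_{yy}$, $\tilde\ell_{yy}$ and their Lipschitz constants are bounded by $M$. Define $\tilde J$, $\tilde H$ and $\tilde{\mathcal L}$ accordingly, keeping the multiplier $\bar p$.

We localize $(\tilde P)$ to a ball with center $\hat u\in L^r$. With all functions evaluated at $\bar y$, set

$$
\begin{aligned}
\eta&:=\|\hat u-\bar u\|_r+\|v\|_\infty+\|\tilde\phi-\phi\|_\infty+\|\tilde\phi_y-\phi_y\|_\infty+\|\tilde\ell_y-\ell_y\|_r+\|\tilde H_{yy}-H_{yy}\|_r,\\
\varepsilon&:=\|v\|_2+\|\tilde\phi-\phi\|_2+\|\tilde H_y-H_y\|_* .
\end{aligned}
$$

Thus $\varepsilon\le C\eta$ is the residual of the reference solution in the perturbed optimality system. Changes of $\alpha$ by an element of $L^\infty$, and of $b$ by an element of $D_\infty$, reduce to this format by translating $u$ and $y$.

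**THEOREM 3.5.** *Assume (A1)–(A4), (H), and quadratic growth at $\bar u$. Given $M$, there are $\rho_0,C>0$ such that, for each $\rho\in(0,\rho_0]$ and all sufficiently small $\eta$, problem $(\tilde P)$ has solutions over the ball $\|u-\hat u\|_r\le\rho$. Each of them lies in the interior of the ball, has a unique multiplier, satisfies the conclusions of Theorem 3.1(i), and*

$$
(3.3)\qquad \|u-\bar u\|_2+\|A(y-\bar y)\|_2+\|p-\bar p\|_2\le C\varepsilon,\qquad |\tilde J(u,y)-\tilde{\mathcal L}(\bar w)|\le C\varepsilon^2 .
$$

*Proof.* We write $o(1)$ for quantities that tend to $0$ with $\rho+\eta$, uniformly over the perturbations. By (2.1), $\int|\omega|z^2\le C\|\omega\|_r\|Az\|_2^2$ for $\omega\in L^r$. Hence, if $\|z\|_\infty=o(1)$,

$$
(3.4)\qquad \tilde{\mathcal L}(\bar w+\xi)-\tilde{\mathcal L}(\bar w)=\sigma(\xi)+\tfrac12Q(\xi)+O(\varepsilon|\xi|)+o(1)|\xi|^2 .
$$

Step a: upper estimate. Apply Lemma 3.4 to $\bar w$ with $\psi=\tilde\phi$. The correction satisfies $|\xi'|\le C\varepsilon$, and is $O(\eta)$ in the uniform norm. Recall that $\bar u\ge\alpha+\delta/2$ on $W$, and that $b-\bar y$ has a positive lower bound outside $K'$. For small $\eta$, the pair $\bar w+\xi'$ is therefore feasible for $(\tilde P)$, and its control is in the ball. By (3.4), its cost is at most $\tilde{\mathcal L}(\bar w)+C\varepsilon^2$. Solutions over the ball exist by weak compactness.

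Step b: lower estimate. Let $\bar w+\xi$ be any feasible point of $(\tilde P)$ with control in the ball. By (2.3) for $\tilde\phi$, we have $|z|\le R_0|h+\phi(\bar y)-\tilde\phi(\bar y)|$. Thus

$$
(3.5)\qquad \|z\|_\infty=o(1),\qquad |\xi|\le C(\|h\|_2+\varepsilon).
$$

Fix $t\in(0,1)$. The pair $\bar w+(1-t)\xi$ satisfies both inequality constraints, and its control is at least $\alpha+t\delta/2$ on $W$. Its residual in the unperturbed equation is

$$
f=(1-t)\big(\phi(\bar y)-\tilde\phi(\bar y+z)\big)+\phi(\bar y+(1-t)z)-\phi(\bar y).
$$

Taylor's formula gives $|f|\le|\tilde\phi(\bar y)-\phi(\bar y)|+o(1)|z|$. Lemma 3.4 with $\psi=\phi$ provides a correction $\xi'$ which is $o(1)$ in the uniform norm, with $|\xi'|\le C\varepsilon+o(1)|\xi|$.

If $\rho+\eta$ is small, depending on $t$, then $\bar w+(1-t)\xi+\xi'$ is feasible for $(P)$ and lies in the neighborhood of quadratic growth. Apply the growth inequality and (3.2) at this point. Since $\sigma(\xi')=0$ and $\sigma(\xi)\ge0$, we obtain

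$$
\sigma(\xi)+\tfrac12Q(\xi)\ge\gamma\|h\|_2^2-C\big(t+o(1)\big)|\xi|^2-C\varepsilon(|\xi|+\varepsilon),
$$

with $C$ independent of $t$. Choose first $t$, and then $\rho+\eta$, small. With (3.4) and (3.5), this yields

$$
\tilde J(\bar w+\xi)\ge\tilde{\mathcal L}(\bar w)+\frac\gamma2\|h\|_2^2-C\varepsilon^2 .
$$

Comparison with Step a proves (3.3), except for the estimate of $p$.

Step c: the ball is inactive. Let $u$ be a solution over the ball, and set $u':=\min(u,\max(\beta,\hat u))$, with a constant $\beta\ge\alpha^+$. Then $u'\ge\alpha$, $u'$ is in the ball, and its state satisfies $0\le y-y'\le R_0(u-u')$. So $u'$ is feasible, and

$$
\tilde J(u,y)-\tilde J(u',y')\ge\Big(N\beta-\|v\|_\infty-\big\|R_0^*(|\tilde\ell_y(\bar y)|+M)\big\|_\infty\Big)\|u-u'\|_1 .
$$

For $\beta$ large, independently of the perturbation, this forces $u=u'$. Hence $|u-\bar u|\le C+|\hat u-\bar u|$. With the $L^2$ estimate, we get $\|u-\bar u\|_r\le C\varepsilon^{2/r}+\eta$. For small $\eta$, the control $u$ is thus interior to the ball.

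Step d: multipliers. By continuity, (2.6) at $\bar u$ implies $R_c(u-\alpha)>0$ on $K(y)$. A multiplier therefore exists, as in Lemma 2.2. It solves (2.4) with

$$
f=\phi(y)-\tilde\phi(y),\qquad a=\tilde\phi_y(y),\qquad F=\tilde\ell_y(y),
$$

and $\Theta=o(1)$. Theorem 3.1 applies, and (3.1) gives uniqueness. Finally,

$$
\|F-\bar F-(a-\bar a)\bar p\|_*=\|\tilde H_y(y)-H_y(\bar y)\|_*\le\varepsilon+C\|y-\bar y\|_2,
$$

so (3.1) gives $\|p-\bar p\|_2\le C\varepsilon$. □

For linear equations no growth hypothesis is needed, and we can compare two perturbed problems.

**COROLLARY 3.6.** *Let $\phi(x,y)=a(x)y-f(x)$ and $\ell=\frac12(y-y_d)^2$. Assume (A1)–(A4) and (H), and let $\bar u$ solve $(P)$. For data $(y_{d,i},f_i)$, $i=1,2$, near $(y_d,f)$ in $L^r\times L^\infty$, the solutions and adjoint states are unique, and*

$$
\|u_1-u_2\|_2+\|p_1-p_2\|_2\le C\big(\|y_{d,1}-y_{d,2}\|_2+\|f_1-f_2\|_2\big).
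$$

*Proof.* By strong convexity, growth holds and local solutions are unique global ones. So Theorem 3.5 applies. Subtract the two optimality systems, and use $\langle\mu_1-\mu_2,y_1-y_2\rangle\ge0$ and the monotonicity of the normal cone to $\{u\ge\alpha\}$. This gives

$$
N\|u_1-u_2\|_2^2+\|y_1-y_2\|_2^2\le(y_{d,1}-y_{d,2},y_1-y_2)+(p_1-p_2,f_1-f_2).
$$

We conclude by (3.1) and Young's inequality. □

We turn to Newton's method in its SQP form. Given $(u_k,y_k,p_k)$, let $(P_k)$ be the problem $(\tilde P)$ with $v=0$ and

$$
\begin{aligned}
\tilde\phi(y)&=\phi(y_k)+\phi_y(y_k)(y-y_k),\\
\tilde\ell(y)&=\ell_y(y_k)(y-y_k)+\tfrac12\big(\ell_{yy}(y_k)-p_k\phi_{yy}(y_k)\big)(y-y_k)^2 .
\end{aligned}
$$

Since $(P_k)$ may be nonconvex, we localize it. Let $(u_{k+1},y_{k+1})$ be any solution over the ball $\|u-u_k\|_r\le\rho$, with $\rho$ fixed, and let $p_{k+1}$ be its adjoint state. Set

$$
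e_k:=\|u_k-\bar u\|_2+\|A(y_k-\bar y)\|_2+\|p_k-\bar p\|_2 .
$$

**THEOREM 3.7.** *Assume (A1)–(A4), (H), and quadratic growth at $\bar u$. Given $M_0$, and $\rho>0$ small enough, there are $\bar e,C>0$ with the following property. If $\|u_0\|_\infty+\|Ay_0\|_\infty+\|p_0\|_\infty\le M_0$ and $e_0\le\bar e$, then the iteration is well defined, the ball is never active, $e_k\to0$, and*

$$
e_{k+1}\le Ce_k^{1+2/r}.
$$

*If $r\le4$, then $e_{k+1}\le Ce_k^2$.*

*Proof.* We may take $M_0\ge C_0$. Suppose that iterate $k$ satisfies the bound $M_0$, and that $e_k\le\bar e$. Then the constant $M$ of $(P_k)$ depends only on $M_0$. With $\zeta:=\bar y-y_k$, interpolation gives

$$
\|u_k-\bar u\|_r+\|p_k-\bar p\|_r+\|\zeta\|_\infty\le Ce_k^{2/r},
$$

so that $\eta\le Ce_k^{2/r}$. By Taylor's formula, at $\bar y$,

$$
|\tilde\phi-\phi|\le C\zeta^2,\qquad |\tilde H_y-H_y|\le C\big(\zeta^2+|p_k-\bar p|\,|\zeta|\big).
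$$

Hence $\varepsilon\le C\|\zeta\|_\infty e_k\le Ce_k^{1+2/r}$. If $r\le4$, then by (2.1) $R_0$ maps $L^2$ into $L^4$, and $R_0^*$ maps $L^{4/3}$ into $L^2$. In that case

$$
\varepsilon\le C\big(\|\zeta\|_4^2+\|p_k-\bar p\|_2\|\zeta\|_4\big)\le Ce_k^2 .
$$

Theorem 3.5 gives $e_{k+1}\le C\varepsilon$, and the bound $C_0\le M_0$ for the new iterate. For small $\bar e$ we get $e_{k+1}\le e_k/2$, and the result follows by induction. □

## 4. Application to elliptic and parabolic control problems

### 4.1. Distributed control

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary $\Gamma$. We consider two settings, with $r\ge2$ in both.

- *Elliptic case.* $E=\bar\Omega$, $A=-\Delta$ with homogeneous Dirichlet condition, and $r>n/2$.
- *Parabolic case.* $E=\bar\Omega\times[0,t_f]$, $A=\partial_t-\Delta$ with homogeneous initial and Dirichlet conditions, and $r>1+n/2$.

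The functions $\ell$ and $\phi$ are as in Section 2. This includes $\ell=\frac12(y-y_d)^2$ with $y_d\in L^r$.

**THEOREM 4.1.** *Let $b\in C^2(E)$ be positive on $\Gamma$, respectively on the parabolic boundary. Assume that, for some $\delta>0$,*

$$
-\Delta b+\phi(b)\ge\alpha+\delta,\qquad\text{respectively}\qquad \partial_tb-\Delta b+\phi(b)\ge\alpha+\delta .
$$

(i) *In every dimension, each local solution of $(P)$ in $L^r$ has a unique multiplier, satisfies (2.9), and is at least $\alpha+\delta/2$ a.e. near its contact set.*

(ii) *If quadratic growth holds at this solution, then Theorems 3.5 and 3.7 apply. The exponent $r=4$, which gives quadratic convergence, is admissible for $n\le7$ in the elliptic case and for $n\le5$ in the parabolic case.*

*Proof.* The weak maximum principle gives (A1). It also gives $b\ge R_\kappa(\kappa b+\alpha+\delta-\phi(b))$ for all $\kappa\ge0$, which is (H) by Lemma 2.1(i). Hypothesis (A2) follows from the energy estimates and the global Hölder estimates of [12, Chapter 8] and [15, Chapter III].

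In the elliptic case $E_0=E_0^*=\Omega$. In the parabolic case $E_0=\Omega\times(0,t_f]$ and $E_0^*=\Omega\times[0,t_f)$, so contact at the final time is allowed. A smooth function $\chi$ with compact support in $E_0$ belongs to $D_\infty$, and

$$
\|\lambda R_\lambda\chi-\chi\|_\infty\le\|A\chi\|_\infty/\lambda .
$$

For $x\in E_0$, the positive functionals $f\mapsto\lambda R_\lambda f(x)$ have mass at most one, so they converge weakly$^*$ to the Dirac mass at $x$. The same holds for $A^*$. This proves (A3).

For (A4), take such a $\chi$ with support in $W$ and equal to $1$ near $K'$. With $z:=(A+a)^{-1}h$, set

$$
Th:=(A+a)(\chi z)=\chi h-2\nabla\chi\cdot\nabla z+zA\chi .
$$

This map is bounded in $L^2$ by the energy estimate, and in $L^\infty$ by the interior gradient estimate. □

In the elliptic case with $n\le3$ we may take $r=2$. With $\alpha=0$, this is the setting of [5], with the state constraint imposed at every point.

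### 4.2. Boundary control

Let $n\ge2$, and let $\Gamma$ be of class $C^\infty$. Consider

$$
-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y+\phi(x,y)=u\ \text{ on }\Gamma,
$$

with the cost integrated over $\Gamma$, and the constraints $u\ge\alpha$ and $y\le b$ on $\bar\Omega$, where $b>0$ is constant. By the maximum principle, it suffices to impose $y\le b$ on $\Gamma$. This is problem $(P)$ with $E=\Gamma$, and with $A$ the Dirichlet-to-Neumann operator. We take $r\ge2$ with $r>n-1$.

**THEOREM 4.2.** *If $\phi(x,b)\ge\alpha$ on $\Gamma$, then the conclusions of Theorem 4.1 hold for this problem, for some $\delta>0$. The exponent $r=4$ is admissible for $n\le4$.*

*Proof.* The operator $A$ is a positive, self-adjoint, elliptic pseudodifferential operator of order one [18, Chapter 7]. Hence $R_0$ has order $-1$, which gives (A2). The maximum principle for the Robin problem gives (A1). Smooth functions belong to $D_\infty$, so (A3) follows as above, with $E_0=E_0^*=\Gamma$. By Hopf's lemma $A1>0$ on $\Gamma$, which gives (H).

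It remains to prove (A4). Let $\chi$ be smooth, supported in $W$, and equal to $1$ near $K'$. The operator $[A,\chi]R_0$ has order $-1$, so multiplication by $\chi$ is bounded in $D_2$ and in $D_\infty$. For $\kappa>0$ and $z:=(A+a+\kappa1_W)^{-1}h$, set

$$
Bh:=(A+a)\big((1-\chi)z\big),\qquad Sh:=1_{\Gamma\setminus W}\,A(\chi z).
$$

Then $B$ is bounded in both norms, $(A+a)^{-1}Bh=0$ on $K'$, and $Bh=h-Sh$ outside $W$.

The kernel of $A$ is smooth off the diagonal. Also, by (2.2), $\kappa\int_Wz^2\le(h,z)\le C\|h\|_2^2$. Hence $\|Sh\|_\infty\le C\kappa^{-1/2}\|h\|_2$. For large $\kappa$, the operator $I-S$ is invertible in both norms, and $T:=I-B(I-S)^{-1}$ satisfies (A4). □

### 4.3. Two-sided control bounds and counterexamples

We return to distributed elliptic control. We first show that $\delta=0$ cannot be allowed.

**Example 4.3.** Let $\Omega$ be the unit ball, $\phi=0$, $\alpha=0$ and $b=1$. Take a smooth radial $\bar u\ge0$ with compact support in $\{1/2<|x|<1\}$, scaled so that $\bar y(0)=1$. Then $\bar y\le1$, with equality on $B:=\{|x|<1/2\}$. Set

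$$
\bar p=-N\bar u,\qquad \bar\mu=1_B,\qquad y_d=\bar y+\bar\mu+\Delta\bar p .
$$

The optimality system holds, so $\bar u$ solves the convex problem (1.1). Both constraints are active on $B$. For every $0\le\psi\in C_c^\infty(B)$ with $\Delta\psi\le1$, the pair $(\bar p+\psi,\bar\mu-\Delta\psi)$ is also a multiplier.

We now add a constant upper bound $u\le\beta$. Stationarity then means that $u$ is the projection of $-p/N$ on $[\alpha,\beta]$, and the proof of Lemma 2.2 is unchanged. The upper bound may be active all around the contact set. Yet the unique continuation argument of [5, Lemma 4.6] and [9] still applies, because the maximum principle supplies the open sets that it needs.

**THEOREM 4.4.** *In the elliptic case of Theorem 4.1, add the constraint $u\le\beta$, where $\beta>0$ and*

$$
\alpha+\delta\le-\Delta b+\phi(b)\le\beta-\delta .
$$

*Then every stationary point has a unique multiplier.*

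*Proof.* We may assume that $K:=K(y)\ne\emptyset$. Set $u_b:=-\Delta b+\phi(b)$. The gap $g=b-y$ belongs to $W^{2,s}_{\rm loc}$ for all $s<\infty$, and

$$
-\Delta g+c(x)g=u_b-u
$$

for some bounded function $c\ge0$. Let $p_1,p_2$ be two adjoint states. They are continuous on $\bar\Omega\setminus K$ and vanish on $\Gamma$. Almost everywhere on $K$ we have $\Delta g=0$, so $u=u_b\in(\alpha,\beta)$ and $p_1=p_2$.

Let $\omega$ be a connected component of $\Omega\setminus K$. Suppose that $u\equiv\beta$ on $\omega$. Since $\beta>0$, we have $u<\beta$ near $\Gamma$, so $\partial\omega\subset K$. The maximum principle then gives $g\le0$ on $\omega$, which is false.

Suppose that $u\equiv\alpha$ on $\omega$. As $\Omega$ is connected, $\partial\omega$ meets $K$, and some ball contained in $\omega$ touches $K$ at a point $x_0$. On this ball $g$ is a positive supersolution. Hopf's lemma gives $\nabla g(x_0)\ne0$, which is impossible at an interior minimum of $g$.

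Being continuous on $\omega$, the control therefore takes values in $(\alpha,\beta)$ on a nonempty open subset of $\omega$. There $p_1=p_2$. The difference solves $-\Delta p+\phi_y(y)p=0$ in $\omega$, so it vanishes on $\omega$ by unique continuation [16]. Thus $p_1=p_2$ a.e. in $\Omega$, and $\mu_1=\mu_2$. □

Lipschitz stability, on the other hand, can fail under the hypotheses of Theorem 4.4, even for a strongly convex problem.

**Example 4.5.** Let $\Omega$ be the unit disc, $\phi=0$, $\beta=1$, $S:=\{|x|=1/2\}$ and $D:=\{7/8<|x|<1\}$. Choose a smooth radial $\bar u\le1$ such that:

- $\bar u=1$ for $1/4\le|x|\le3/4$, $\bar u\ge0$ for $|x|\ge3/4$, and $\bar u=0$ on $D$;
- $\int_{|x|<s}\bar u$ is negative for $0<s<1/2$, and zero for $s=1/2$.

Set $b:=\max\bar y>0$, and take $\alpha<\min\bar u$. The contact set is $S$, and $b-\bar y\ge c\operatorname{dist}(\cdot,S)^2$ with $c>0$. Let $\chi\ge0$ be smooth and radial, supported in $\{1/4<|x|<3/4\}$, and equal to $1$ near $S$. Set

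$$
\psi:=\chi\,(1+\operatorname{dist}(\cdot,S)),\qquad \bar p:=-N\bar u-\psi,
$$

and let $\bar\mu$ be twice the arc length on $S$. The target $y_d:=\bar y+\bar\mu+\Delta\bar p$ is a bounded function, and for it $\bar u$ is the solution.

Perturb the equation to $-\Delta y=u+tf$, where $t>0$ and $f=\chi\cos k\vartheta$ in polar coordinates. For a feasible pair $(\bar u+h,\bar y+z)$, the cost equals

$$
(4.1)\qquad J(\bar u,\bar y)+t(\bar p,f)+\int\psi|h|+\int|z|\,d\bar\mu+\tfrac12\|z\|_2^2+\tfrac N2\|h\|_2^2 .
$$

Choose a multiple $h_k$ of $1_D\cos k\vartheta$ such that the Lipschitz function $R_0(h_k+f)$ vanishes on $S$. For a large constant $C_k$ and small $t$, the control $\bar u+th_k-C_kt^21_D$ is feasible, and the last four terms of (4.1) are $O(t^2)$. They are therefore $O(t^2)$ at the solution $u_t$ as well.

Suppose that $\|u_t-\bar u\|_2\le C\|tf\|_{C^m}$ for small $t$, with $C$ and $m$ independent of $k$. Then a weak limit point $h$ of $(u_t-\bar u)/t$ satisfies

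$$
\|h\|_2\le C'k^m,\qquad \psi h=0,\qquad R_0(h+f)=0\ \text{ on } S .
$$

Let $P_k$ be harmonic in $\Omega\setminus S$, equal to $\cos k\vartheta$ on $S$ and to $0$ on $\Gamma$. Since $\Delta P_k$ is a measure on $S$, we have $(P_k,h+f)=0$. Now $P_k=G_k(|x|)\cos k\vartheta$, where $G_k(s)=(2s)^k$ for $s\le1/2$, and $0\le G_k(s)\le(2s)^{-k}$ for $s\ge1/2$. Hence $(P_k,f)\ge c'/k$ with $c'>0$. But $(P_k,h)$ decays exponentially in $k$, because $h$ vanishes on a fixed neighborhood of $S$. This is a contradiction for large $k$.

Thus the solution is not upper Lipschitz stable with respect to the source term, in any $C^m$ norm.

## 5. Conclusion and possible extensions

For a constant lower control bound and a state bound that is a strict supersolution, strict qualification in $L^\infty$ is a consequence of the maximum principle. This extends the qualification result of [5] from finitely many points to a constraint at every point, in any dimension, and also to parabolic and boundary control. Upper Lipschitz stability and fast local convergence of Newton's method then require only quadratic growth.

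We have not characterized quadratic growth by a second order condition. Lemma 3.3, like the conditions of [10], is only claimed to be sufficient. Nor have we proved directional differentiability of solutions. For two-sided control bounds, it would be useful to know whether Theorem 4.4 has a parabolic counterpart, and which geometric condition on the set $\{u=\beta\}$ restores Lipschitz stability.
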